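\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsthm,cite}
\usepackage[cmex10]{amsmath}

\def\tP{{\tilde{P}}}
\def\mbpi{{\boldsymbol{\pi}}}
\def\hH{{\hat{H}}}
\def\Bayes{{\mathrm{B}}}
\def\eps{\epsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Acc}{Acc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp Limits of Robust $M$-ary Hypothesis Testing Under Contaminated Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Label noise replaces each likelihood in a hypothesis test by an unknown mixture of all of them. In this paper, we determine how closely the minimax decision rule can be approached in polynomial time when the number of hypotheses is arbitrary. If every contamination rate is at most $\eps<1/2$, the rule that ignores the noise is within a factor $1/(1-\eps)$ of the minimax Bayes risk and, for equal priors, within a factor $(1-2\eps)/(1-\eps)^2$ of the best worst-case accuracy. We prove that neither factor can be improved unless $\mathrm{P}=\mathrm{NP}$. We also find the optimal factors when the rates are known exactly; for the probability of error, the optimum is attained by a new randomized rule. With repeated observations and three or more linearly independent likelihoods, consistent testing is guaranteed precisely when $\eps<\sqrt2-1$.
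\end{abstract}
\begin{IEEEkeywords}
breakdown point, hardness of approximation, label noise, minimax, signal detection theory
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When hypothesis labels are noisy, the likelihood available for each hypothesis is a mixture of the true likelihoods, with weights that generally cannot be identified. One would then like the decision rule whose worst case over all admissible weights is best. In this paper, we find the best factors within which polynomial-time algorithms can approximate this rule for an arbitrary number $M$ of hypotheses. In particular, if only a bound on the noise rates is given, then no such algorithm has a better approximation factor for Bayes risk or accuracy than simply ignoring the noise, unless $\mathrm{P}=\mathrm{NP}$.

The question arises whenever there are many categories and the labels can be audited only coarsely. Suppose that employees are to be matched to several hundred job roles, using profiles built from personnel records. An audit may reveal what fraction of the records under each role is misfiled, without revealing where those records belong. With two roles, these fractions would determine the contamination completely. With many roles, the remaining information has to come from the requirement that the true profiles be probability distributions. We show that this requirement can nearly determine the Bayes rule and yet be computationally intractable to exploit.

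Our starting point is the work of Wei and Varshney \cite{wei2015}, who posed the minimax problem for $M=2$ in order to dispense with the irreducibility assumption of \cite{scott2013}. They showed that the feasible contamination proportions form a polygon and that only a few of its vertices matter. They also pointed out that enumeration would become difficult for more hypotheses, and left open the comparison with the true Bayes risk. In Section~\ref{sec:theory} we analyze the feasible set for general $M$ and show that it can encode any Boolean formula in a way that survives perturbation of the likelihoods. Section~\ref{sec:robust} contains the main result, a set of matching upper and lower bounds on approximation factors at every noise level. Two of the upper bounds hold relative to the rule that knows the contamination. Section~\ref{sec:repeated} treats repeated observations, and Section~\ref{sec:numerical} gives two examples.

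Much of the wider literature seeks conditions under which the contamination can be recovered. These include joint irreducibility \cite{katz2019}, approximate anchor points \cite{dejuan2026}, sufficiently scattered posteriors \cite{li2021}, known posterior bounds \cite{zhu2023}, and density ratio models \cite{zhang2026}. We assume none of them. Closest in message is \cite{zhu2024}, where ignoring observation-dependent noise is shown to be nearly minimax in a statistical sense. The obstacle there is missing information, whereas here a better rule is determined by the data but cannot be found efficiently. In classical robust detection \cite{fauss2021,vallinayagam2026}, each likelihood has its own convex uncertainty set, while mutual contamination couples the likelihoods nonconvexly. Finally, the model is a nonnegative matrix factorization, and exact factorization is known to be hard \cite{vavasis2009,arora2012}. That does not bound the loss of an efficient decision rule, which need not compute a factorization. Our bounds are of the type established for constraint satisfaction by H{\aa}stad \cite{hastad2001}, in which a trivial algorithm turns out to be optimal. To our knowledge they are the first of this type for the minimax problem of \cite{wei2015}.

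\section{Problem Statement}
\label{sec:prob}

An observation $Y$ has distribution $P_i$ under hypothesis $i\in\{1,\dots,M\}$. A decision rule $\hH$ selects $j$ with probability $\hH(j\mid y)$ when $Y=y$. For priors $q_i$ and costs $c_{ij}\ge0$ with $c_{ii}=0$, its Bayes risk is
\begin{equation}\label{eqn:risk}
R_\Bayes=\sum_{i,j}q_ic_{ij}\int\hH(j\mid y)\,dP_i(y).
\end{equation}
For equal priors and unit costs, \eqref{eqn:risk} is the probability of error $\Err$, and $\Acc=1-\Err$ is the accuracy.

The designer is given only the contaminated likelihoods
\begin{equation}\label{eqn:model}
\tP_i=\sum_{j=1}^M\pi_{ij}P_j,\qquad i=1,\dots,M,
\end{equation}
where $\mbpi=(\pi_{ij})$ is an unknown row-stochastic matrix. The contamination rates $1-\pi_{ii}$ satisfy
\begin{equation}\label{eqn:rate}
1-\pi_{ii}\le\eps,\qquad i=1,\dots,M,
\end{equation}
for a known $\eps\in(0,1/2)$. Throughout we write
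\[
\beta=\frac{\eps}{1-\eps}\in(0,1),\qquad\text{so that}\qquad 1+\beta=\frac1{1-\eps}.
\]
Condition \eqref{eqn:rate} is equivalent to
\begin{equation}\label{eqn:N}
(1+\beta)\,\mbpi=I+\beta N\quad\text{for a row-stochastic matrix }N.
\end{equation}
Hence $\mbpi$ is invertible and determines $P=\mbpi^{-1}\tP$. We call $\mbpi$ \emph{feasible} if all the resulting $P_i$ are nonnegative.

Let $\Pi$ be the set, assumed nonempty, of feasible matrices that agree with whatever side information is available. Two cases are of particular interest. With \emph{bounded rates}, nothing is known beyond \eqref{eqn:rate}, so $I\in\Pi$. With \emph{known rates}, \eqref{eqn:rate} is known to hold with equality for every $i$. We write $R_\Bayes(\hH,\mbpi)$ for the risk under $\mbpi$ and define
\[
R_\Bayes(\hH)=\sup_{\mbpi\in\Pi}R_\Bayes(\hH,\mbpi),\qquad R_\Bayes^\ast=\inf_{\hH}R_\Bayes(\hH).
\]
The quantities $\Err(\hH)$ and $\Err^\ast$ are defined in the same way, and $\Acc(\hH)=1-\Err(\hH)$, $\Acc^\ast=1-\Err^\ast$. Error and accuracy have the same optimal rules but different approximation factors.

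For $M=2$ both cases are easy. Known rates determine $\mbpi$. With bounded rates, the monotonicity shown in the proof of \cite[Lem.~3]{wei2015} implies that the likelihood ratio test for the contaminated likelihoods is exactly minimax.

Our positive results hold on any observation space. In statements about running time, $\eps$ is a fixed rational number and $Y$ takes finitely many values, called symbols. An algorithm receives $\tP$, the priors and the costs as rational tables, and returns the table $\hH(j\mid y)$.

\section{Contamination Model Theory}
\label{sec:theory}

This section first gives inequalities that hold for every solution of \eqref{eqn:model}, and then uses them to build instances whose solutions depend on the satisfiability of a formula.

The first lemma concerns the likelihoods of a single observation or event.

\begin{lemma}\label{lem:column}
Let $p\in\mathbb{R}^M$ be nonnegative and $x=\mbpi p$. Under condition \eqref{eqn:rate}, for every $j$,
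\begin{equation}\label{eqn:sandwich}
(1+\beta)x_j-\beta p_{\max}\le p_j\le(1+\beta)x_j .
\end{equation}
If $x_j=x_{\max}$, then
\begin{equation}\label{eqn:top}
p_j\ge(1-\beta^2)x_{\max}\ge(1-\beta)p_{\max}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eqn:N}, $(1+\beta)x_j=p_j+\beta(Np)_j$ with $0\le(Np)_j\le p_{\max}$, which gives \eqref{eqn:sandwich}. The upper bound implies $p_{\max}\le(1+\beta)x_{\max}$. This is the second inequality in \eqref{eqn:top}, and substituting it in the lower bound gives the first.
\end{IEEEproof}

The constant $1-\beta^2$ also governs the rows of the inverse matrix.

\begin{lemma}\label{lem:row}
Let $b$ be row $i$ of $\mbpi^{-1}$, and let $m_+$ and $-m_-$ be the sums of its positive and negative entries. Under condition \eqref{eqn:rate},
\[
m_-\le\beta m_+,\qquad b_i\ge1,\qquad b_i\ge(1-\beta^2)m_+ .
\]
\end{lemma}
\begin{IEEEproof}
The rows of $\mbpi^{-1}$ sum to one, so $m_+-m_-=1$. By \eqref{eqn:N}, $b=(1+\beta)e_i-\beta\,bN$, where $e_i$ is the $i$th unit vector. The sum of the entries of $bN$ over any index set lies in $[-m_-,m_+]$. Summing over the negative entries of $b$ gives $m_-\le\beta m_+$. Summing over the positive entries other than the $i$th shows that their total $s$ satisfies $s\le\beta m_-\le\beta^2m_+$. Thus $\max(b_i,0)=m_+-s$ is at least $m_+-m_-=1$ and at least $(1-\beta^2)m_+$.
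\end{IEEEproof}

Recall from \cite{scott2013,wei2015} that the maximal mixture proportion $\nu^\ast(P,Q)$ is the largest $\nu$ with $P\ge\nu Q$.

\begin{cor}\label{cor:interior}
If $\nu^\ast(\tP_j,\tP_k)\ge\beta$ for all $j,k$, then every $\mbpi$ satisfying \eqref{eqn:rate} is feasible.
\end{cor}
\begin{IEEEproof}
For an event $A$ put $x_j=\tP_j(A)$. Then $P_i(A)\ge m_+x_{\min}-m_-x_{\max}\ge m_+(x_{\min}-\beta x_{\max})\ge0$.
\end{IEEEproof}

We do not want the lower bounds to rest on exact zeros in the likelihoods, so we also consider approximate solutions. An \emph{$\eta$-solution} consists of a row-stochastic $\mbpi$ satisfying \eqref{eqn:rate} and probability distributions $P_k$ such that
\begin{equation}\label{eqn:approx}
\Bigl|\sum_k\pi_{ik}P_k(A)-\tP_i(A)\Bigr|\le\eta\quad\text{for all $i$ and all events $A$.}
\end{equation}

\begin{lemma}\label{lem:approx}
Every $\eta$-solution has the following properties for every event $A$.
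\begin{enumerate}
\item[(i)] $P_k(A)\le(1+\beta)\tP_k(A)+2\eta$ for all $k$.
\item[(ii)] Fix $j$, and let $\xi$ be the sum of $\pi_{jk}P_k(A)$ over those $k$ with $\tP_k(A)>\tP_j(A)$. Then $P_j(A)\ge(1-\beta^2)\tP_j(A)-4\eta-2\xi$.
\item[(iii)] If $\tP_i(A)=0$ and $P_k(A)\ge\kappa>0$ for all $k$ in a set $J$, then $\sum_{k\in J}\pi_{ik}\le\eta/\kappa$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:column} gives $P_k(A)\le(1+\beta)(\tP_k(A)+\eta)$, and hence (i). For (ii) let $x=\tP_j(A)$. Every $k$ not counted in $\xi$, including $j$, has $P_k(A)\le(1+\beta)(x+\eta)$. Since $\pi_{jj}\ge1-\eps$ and $\eps(1+\beta)=\beta$,
\[
x-\eta\le\xi+(1-\eps)P_j(A)+\beta(x+\eta).
\]
Solving for $P_j(A)$ and using $1+\beta\le2$ gives (ii). Part (iii) is immediate from \eqref{eqn:approx}.
\end{IEEEproof}

We now associate a group of symbols and hypotheses, called a \emph{gate}, with a formula $\phi$ in conjunctive normal form (CNF). The gate has a symbol for each of the two literals of every variable, a symbol for each clause $c$, and two further symbols $\circ$ and $\ast$. Let $\delta_y$ denote the point mass at $y$, and for a literal $\ell$ put
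\[
T_\ell=\tfrac12\delta_\ell+\tfrac12\delta_\circ,\qquad
S_\ell=\tfrac\beta2\delta_\ell+\bigl(1-\tfrac\beta2\bigr)\delta_\ast .
\]
The \emph{internal} hypotheses of the gate and their contaminated likelihoods are as follows.
\begin{itemize}
\item Each literal $\ell$ has two \emph{literal hypotheses}, both with likelihood $T_\ell$.
\item Each variable, with literals $\ell$ and $\bar\ell$, has one \emph{variable hypothesis} with likelihood
\begin{equation}\label{eqn:switch}
(1-\eps)S_\ell+\eps T_{\bar\ell}=(1-\eps)S_{\bar\ell}+\eps T_\ell .
\end{equation}
The two sides agree because $(1-\eps)\beta=\eps$.
\item Each pair $(c,\ell)$ with $\ell$ in clause $c$ has two \emph{occurrence hypotheses}, both with likelihood $(1-\eps)\delta_c+\eps S_\ell$.
\end{itemize}
Let $U$ be the uniform distribution on the clause symbols. A gate is always used within a larger instance, whose other hypotheses are called \emph{external}. We require that for each external $k$, the restriction of $\tP_k$ to the symbols of the gate be $\mu_kU$ for some $\mu_k\ge0$, and that $\mu=\max_k\mu_k$ be positive. The external hypotheses with $\mu_k=\mu$ are said to be \emph{gated}.

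A gated hypothesis can contaminate a hypothesis with no mass on the gate only if its own share of $U$ is attributed entirely to noise. The next two lemmas tie this possibility to the satisfiability of $\phi$.

\begin{lemma}\label{lem:open}
The equations \eqref{eqn:model} for the internal hypotheses have a solution that involves only internal hypotheses and has all rates equal to $\eps$. If $\phi$ is satisfiable, the solution can be chosen so that $U$ is a mixture of the internal true likelihoods.
\end{lemma}
\begin{IEEEproof}
Fix an assignment, satisfying if possible. Two hypotheses with the same likelihood can contaminate each other at rate $\eps$ without changing it. Treat in this way each pair of literal hypotheses and each pair of occurrences of a false literal. For each true literal $\ell$, give the variable hypothesis the true likelihood $S_\ell$ and the contaminant $T_{\bar\ell}$, as \eqref{eqn:switch} permits. Give each occurrence $(c,\ell)$ of that literal the true likelihood $\delta_c$ and the contaminant $S_\ell$. If the assignment is satisfying, then every $\delta_c$ is a true likelihood.
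\end{IEEEproof}

Call $\phi$ \emph{$\gamma$-unsatisfiable} if every assignment falsifies at least a fraction $\gamma>0$ of its clauses.

\begin{lemma}\label{lem:closed}
Let $\phi$ be $\gamma$-unsatisfiable, and let $i$ be an external hypothesis with $\mu_i=0$. In every $\eta$-solution,
\[
\sum_{k\text{ gated}}\pi_{ik}=O(\eta),
\]
where the implied constant depends only on $\eps$, $\gamma$ and $\mu$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\eta$ is small in terms of $\eps,\gamma,\mu$. The proof applies parts (ii) and (iii) of Lemma~\ref{lem:approx} three times in succession.

First, the literal hypotheses have the largest contaminated mass at $\circ$, namely $1/2$. By (ii), their true mass there is at least $(1-\beta^2)/2-4\eta$. An occurrence hypothesis $o$ has $\tP_o(\circ)=0$. By (iii), row $o$ of $\mbpi$ therefore puts total weight $O(\eta)$ on literal hypotheses.

Second, define an assignment as follows: for each variable hypothesis $v$, make true the one of its two literals to which $P_v$ gives more mass, breaking ties arbitrarily. Let $o$ be an occurrence of a false literal $\ell$, and let $v$ be the corresponding variable hypothesis. Since $\tP_o(\bar\ell)=0$,
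\[
\pi_{ov}P_v(\ell)\le\pi_{ov}P_v(\bar\ell)\le\eta .
\]
Only $v$ and literal hypotheses have more contaminated mass at $\ell$ than $o$ has. Thus (ii) applies with $\xi=O(\eta)$ and gives
\[
P_o(\ell)\ge(1-\beta^2)\eps\beta/2-O(\eta).
\]
External hypotheses have no contaminated mass on the set of literal symbols. By (iii) applied to this set, every external row puts total weight $O(\eta)$ on occurrences of false literals.

Third, let $D$ be the set of falsified clauses, so that $U(D)\ge\gamma$, and let $k$ be gated. A hypothesis with more contaminated mass on $D$ than $k$ must be an occurrence in a falsified clause, hence an occurrence of a false literal. So (ii) again applies with $\xi=O(\eta)$, and
\[
P_k(D)\ge(1-\beta^2)\mu\gamma-O(\eta).
\]
Since $\tP_i(D)=0$, part (iii) completes the proof.
\end{IEEEproof}

\section{Contamination-Robust Hypothesis Testing}
\label{sec:robust}

We begin with two rules that make no use of side information, and then show that their guarantees cannot be improved in polynomial time.

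The \emph{noise-ignorant rule} $\hH_0$ is a Bayes rule for the contaminated likelihoods. The \emph{runner-up rule} $\hH_1$, intended for equal priors, finds the two largest contaminated likelihoods $x_1\ge x_2$ of the observation. With $t=x_2/x_1$, it selects the hypothesis attaining $x_2$ with probability
\begin{equation}\label{eqn:runnerup}
a=\theta\,\frac{\max(t-\beta,0)}{1+\beta-t},\qquad
\theta=\frac{\beta}{2(1-\beta)}=\frac{\eps}{2(1-2\eps)},
\end{equation}
and otherwise selects the hypothesis attaining $x_1$. Note that $a\le1/2$, with equality at $t=1$.

\begin{theorem}\label{thm:upper}
For arbitrary likelihoods and side information,
\begin{enumerate}
\item[(a)] $R_\Bayes(\hH_0)\le(1+\beta)R_\Bayes^\ast$ if $I\in\Pi$;
\item[(b)] $\Acc(\hH_0)\ge(1-\beta^2)\Acc^\ast$ if $I\in\Pi$;
\item[(c)] $\Acc(\hH_0)\ge(1-\beta)\Acc^\ast$;
\item[(d)] $\Err(\hH_1)\le(1+\theta)\Err^\ast$.
\end{enumerate}
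The factors in (c) and (d) also hold under each feasible $\mbpi$ relative to the Bayes rule that knows $\mbpi$.
\end{theorem}
\begin{IEEEproof}
Let $p$ and $x=\mbpi p$ be the vectors of true and contaminated densities at an observation, with respect to a common dominating measure. Integrating the upper bound in \eqref{eqn:sandwich} gives $R_\Bayes(\hH_0,\mbpi)\le(1+\beta)R_\Bayes(\hH_0,I)$. If $I\in\Pi$ then $R_\Bayes(\hH_0,I)\le R_\Bayes^\ast$, because $\hH_0$ is optimal under $I$. This proves (a). For equal priors and unit costs, $\hH_0$ selects a $j$ with $x_j=x_{\max}$. Integrating \eqref{eqn:top} gives
\[
\Acc(\hH_0,\mbpi)\ge(1-\beta^2)\max_{\hH}\Acc(\hH,I)\ge(1-\beta)\max_{\hH}\Acc(\hH,\mbpi),
\]
which proves (b) and (c).

For (d), order the hypotheses so that $x_1\ge x_2\ge\cdots$. We may assume $p\ne0$ and scale so that $p_i=p_{\max}=1$. It suffices to show that
\begin{equation}\label{eqn:regret}
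(1-a)(1-p_1)+a(1-p_2)\le\theta\sum_{j\ne i}p_j,
\end{equation}
since the left side is the pointwise excess error of $\hH_1$ and the sum is the pointwise Bayes error. By \eqref{eqn:sandwich}, $(1+\beta)x_i\ge1$, and therefore $p_j\ge x_j/x_i-\beta$ for all $j$.

If $i=1$, then $p_2\ge t-\beta$, and the left side of \eqref{eqn:regret} is at most $a(1+\beta-t)\le\theta p_2$. If $i\ge3$, then $p_1,p_2\ge1-\beta$, and the left side is at most $\beta=2\theta(1-\beta)\le\theta(p_1+p_2)$.

If $i=2$, put $u=1+\beta-t$ and $v=1-p_1\le1+\beta-1/t$. We may assume $v>0$. Since $t+1/t\ge2$, we have $u+v\le2\beta$, so
\[
\theta\Bigl(\frac1u-1\Bigr)+\theta\Bigl(\frac1v-1\Bigr)\ge\theta\Bigl(\frac{4}{u+v}-2\Bigr)\ge\theta\Bigl(\frac2\beta-2\Bigr)=1 .
\]
The first term is at most $a$ by \eqref{eqn:runnerup}. Hence $(1-a)v\le\theta(1-v)=\theta p_1$, which implies \eqref{eqn:regret}.
\end{IEEEproof}

The converse uses the PCP theorem \cite{almss1998} in the following form. There are a constant $\gamma>0$ and a polynomial-time map $\Gamma$ from Boolean formulas to 3-CNF formulas such that $\Gamma(\psi)$ is satisfiable if $\psi$ is, and is $\gamma$-unsatisfiable otherwise. Because an algorithm returns a decision rule rather than its worst-case risk, we also need a standard pruning argument from the theory of selective sets \cite{selman1979,beigel1995}.

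\begin{lemma}\label{lem:prune}
Fix $r\ge2$. Suppose that a polynomial-time procedure takes formulas $\psi_1,\dots,\psi_r$ and returns an index $j$ such that, whenever exactly one of the formulas is satisfiable, that formula is not $\psi_j$. Then $\mathrm{P}=\mathrm{NP}$.
\end{lemma}
\begin{IEEEproof}
Deleting $\psi_j$ never changes whether the $r$ formulas include a satisfiable one. To decide a formula, start with a list containing only that formula. For each variable in turn, replace every member of the list by its two restrictions, and then use the procedure to delete members until fewer than $r$ remain. Once all variables are fixed, evaluate the remaining members.
\end{IEEEproof}

Combining Lemmas~\ref{lem:open}--\ref{lem:prune} with suitable external hypotheses gives the main result.

\begin{theorem}\label{thm:lower}
Fix a rational $\eps\in(0,1/2)$ and any $\zeta>0$. If a polynomial-time algorithm has any one of the following guarantees for the rule $\hH$ that it returns, then $\mathrm{P}=\mathrm{NP}$:
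\begin{enumerate}
\item[(a)] $R_\Bayes(\hH)\le(1+\beta-\zeta)R_\Bayes^\ast$ with bounded rates;
\item[(b)] $\Acc(\hH)\ge(1-\beta^2+\zeta)\Acc^\ast$ with bounded rates;
\item[(c)] $\Acc(\hH)\ge(1-\beta+\zeta)\Acc^\ast$ with known rates;
\item[(d)] $\Err(\hH)\le(1+\theta-\zeta)\Err^\ast$ with known rates;
\item[(e)] $R_\Bayes(\hH)\le R_\Bayes^\ast/\zeta$ with known rates.
\end{enumerate}
This remains true if the guarantee is required only when $\Pi$ is nonempty and the contaminated likelihoods are strictly positive and linearly independent.
\end{theorem}
\begin{IEEEproof}
All five parts follow one scheme. Given $\psi_1,\dots,\psi_r$, we construct likelihoods $\tP_k$ from gates on disjoint sets of symbols and some additional hypotheses. We also associate with each rule nonnegative weights $w_1,\dots,w_r$ whose sum is at most $1$. Assuming that $\psi_i$ is the only satisfiable formula, we then exhibit
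\begin{enumerate}
\item[(I)] an exact solution under which every rule with $w_i\le1/r$ performs poorly, and
\item[(II)] a rule that performs well under every $\eta$-solution.
\end{enumerate}
For known rates, the solutions in (I) and (II) have all rates equal to $\eps$. In (I), internal hypotheses are always treated as in Lemma~\ref{lem:open}, so the distribution $U$ of a satisfiable gate is available as a contaminant. In (II), the rule is arbitrary on symbols that are not mentioned.

The algorithm is run on a perturbed instance. Add new symbols $z_1,\dots,z_M$. Let $W_k$ be the distribution on the enlarged alphabet that is proportional to $1$ at $z_k$ and to $\beta$ at every other symbol, and set
\[
\tP_k'=(1-\eta)\tP_k+\eta W_k .
\]
These likelihoods are strictly positive. They are linearly independent because their restrictions to the new symbols are. By Corollary~\ref{cor:interior} applied to the $W_k$, the matrix in (I) remains feasible for $\tP'$, and its true likelihoods move by at most $\eta$ in total variation. All costs below are $0$ or $1$, so its risks move by at most $\eta$. Conversely, every exact solution for $\tP'$ is an $\eta$-solution for $\tP$. Hence (II) bounds the minimax value of the perturbed instance.

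If the ratio between the performances in (I) and (II) violates the assumed guarantee, the returned rule must have $w_i>1/r$. An index of smallest weight is then different from $i$, and Lemma~\ref{lem:prune} applies. (If the algorithm returns no rule within its time bound, then $\Pi$ is empty, so by (I) no formula is the only satisfiable one, and any index will do.) The parameters $r$, $\eta$ and $\tau$ below are rational constants chosen in terms of $\eps$ and $\zeta$, with $\eta$ chosen last. Constants in $O(\eta)$ do not depend on the formulas. We let $K$ be the total number of symbols and hypotheses in all gates, and put $G=\lceil K/\eta\rceil$.

\emph{Part (a).} Take $r\ge3$. Let gate $j$, with clause distribution $U_j$, encode $\Gamma(\bigvee_{l\ne j}\psi_l)$. Thus gate $i$ is $\gamma$-unsatisfiable and all the others are satisfiable. Add symbols $y,y_1,\dots,y_r$ and, for $j=1,\dots,r$, hypotheses $j$ and $j'$ with
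\[
\tP_j=(1-\eps)\delta_y+\eps\delta_{y_j},\qquad
\tP_{j'}=(1-\eps)\delta_{y_j}+\eps U_j .
\]
The prior is uniform on $1,\dots,r$. Under hypothesis $l$, the decisions $l$ and $j'$ with $j\ne l$ cost $0$, and all others cost $1$. Put $w_j=\hH(j'\mid y)$.

For (I), leave $i$ and $i'$ uncontaminated. For $j\ne i$, let $P_{j'}=\delta_{y_j}$ with contaminant $U_j$, and let $P_j=\delta_y$ with contaminant $P_{j'}$. Every decision other than $i'$ costs $1$ under some $l\in\{1,\dots,r\}\setminus\{i\}$. Hence $rR_\Bayes\ge1-w_i\ge1-1/r$.

For (II), decide $i'$ at $y$ and $j$ at $y_j$. Under $j\ne i$, the expected cost is at most $2\eta$ by Lemma~\ref{lem:approx}(i). Lemma~\ref{lem:closed} gives $\pi_{ii'}=O(\eta)$, and hypotheses other than $i,i'$ have true mass at most $2\eta$ at $y_i$. So \eqref{eqn:approx} forces $P_i(y_i)\ge\eps-O(\eta)$, and $rR_\Bayes\le1-\eps+O(\eta)$. The ratio of the two bounds tends to $1/(1-\eps)=1+\beta$ as $\eta\to0$ and then $r\to\infty$.

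\emph{Parts (b) and (c).} Let gate $j$ encode $\Gamma(\psi_j)$. Add symbols $y_1,\dots,y_G$ and, for $g=1,\dots,G$ and $j=1,\dots,r$, hypotheses $(g,j)$ with
\[
\tP_{g,j}=(1-\eps)\delta_{y_g}+\eps U_j .
\]
Then $M/G\le r+1$. Let $w_j$ be the average over $g$ of $\hH((g,j)\mid y_g)$.

For (I), let $P_{g,i}=\delta_{y_g}$ with contaminant $U_i$. For $j\ne i$, let
\[
P_{g,j}=(1-\beta)\delta_{y_g}+\beta U_j
\]
with contaminant $P_{g,i}$. This solves \eqref{eqn:model} with all rates equal to $\eps$. Each gate symbol contributes at most $1$ to $M\Acc$, so
\begin{equation}\label{eqn:accbad}
\frac MG\Acc\le w_i+(1-w_i)(1-\beta)+\eta\le1-\beta+\frac\beta r+\eta .
\end{equation}

For (II), decide $k=(g,i)$ at $y_g$. By Lemma~\ref{lem:closed}, row $k$ puts weight $O(\eta)$ on the hypotheses $(g,j)$ with $j\ne i$. Hypotheses outside group $g$ have true mass at most $2\eta$ at $y_g$. Therefore
\[
\pi_{kk}P_k(y_g)\ge1-\eps-O(\eta).
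\]
It follows that $(M/G)\Acc$ is at least $1-\eps-O(\eta)$ with bounded rates, and at least $1-O(\eta)$ with known rates. Dividing \eqref{eqn:accbad} by these bounds and letting $\eta\to0$ and then $r\to\infty$ gives $(1-\beta)/(1-\eps)=1-\beta^2$ and $1-\beta$, respectively.

\emph{Part (d).} Take $r=2$ and index the two formulas by a sign $s\in\{+1,-1\}$. For each sign and each $a\in\mathbb{Z}_3$, use a separate gate for $\Gamma(\psi_s)$, with clause distribution $U_a^s$. Fix $\tau\in(0,\beta)$ and define $\lambda\in(0,\beta)$ by $(1+\lambda)(1+\tau)=1+\beta$. Add $G$ groups, each with three symbols of its own and three hypotheses, both indexed by $\mathbb{Z}_3$. All groups share the six gates, and we suppress the group index. Put
\[
Q_a^s=\frac{\delta_{a+s}+(1-\lambda)\delta_{a-s}}{2-\lambda}.
\]
Because $a+2s=a-s$ in $\mathbb{Z}_3$, the measure
\begin{equation}\label{eqn:cycle}
V_a=Q_a^s+\lambda Q_{a+s}^s=\frac{\delta_{a+1}+\delta_{a-1}+\lambda(1-\lambda)\delta_a}{2-\lambda}
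\end{equation}
does not depend on $s$. Hypothesis $a$ has the contaminated likelihood
\[
\tP_a=(1-\eps)\Bigl[(1-\tau)V_a+\tau\sum_{s=\pm1}\bigl(U_a^s+\lambda U_{a-s}^s\bigr)\Bigr],
\]
whose total mass is $(1-\eps)(1+\lambda)(1+\tau)=1$. Let $w_s$ be the average of $\hH(a\mid a+s)$ over all groups and all $a$. From now on $s$ is the sign of the only satisfiable formula.

For (I), take the true likelihoods $P_a^\circ=(1-\tau)Q_a^s+\tau U_a^{-s}$. By \eqref{eqn:cycle},
\[
\tP_a=(1-\eps)\bigl[P_a^\circ+\lambda P_{a+s}^\circ+\tau U_a^s+\tau\lambda U_{a-s}^s\bigr],
\]
which is a solution with rate $\eps$. If $w_s\le1/2$, then
\[
\Acc\le\frac{w_s+(1-w_s)(1-\lambda)}{2-\lambda}+\eta\le\frac12+\eta .
\]

For (II), we show that every $\eta$-solution with known rates is close to this one on the groups. Hypothesis $a$ has contaminated mass $(1-\tau)/(1+\tau)\ge1-2\tau$ on the symbols of its group, where hypotheses outside the group have true mass at most $2\eta$. Row $a$ therefore puts weight at most $2\tau+3\eta$ outside the group. The gate with distribution $U_{a-s}^{-s}$ is $\gamma$-unsatisfiable, gates hypothesis $a-s$, and receives no mass from $\tP_a$. So $\pi_{a,a-s}=O(\eta)$ by Lemma~\ref{lem:closed}. Since $\pi_{aa}=1-\eps$, we obtain, in total variation,
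\[
\bigl\|\tP_a-(1-\eps)P_a-\eps P_{a+s}\bigr\|\le2\tau+O(\eta).
\]
The same bound holds for $P^\circ$. Subtracting and maximizing over $a$ gives
\begin{equation}\label{eqn:identified}
(1-2\eps)\max_a\|P_a-P_a^\circ\|\le4\tau+O(\eta).
\end{equation}
Internal hypotheses make up at most a fraction $\eta$ of all hypotheses. Thus, as $\eta\to0$ and then $\tau\to0$, the rule that decides $a$ at symbol $a+s$ has worst-case error at most $(1-\beta)/(2-\beta)+o(1)$. The ratio of $1/2$ to this limit is $1+\theta$.

\emph{Part (e).} Take $r=2$ and let gate $l$ encode $\Gamma(\psi_l)$. Add symbols $y,y_1,y_2$ and hypotheses $j=1,2$ with priors $1/2$, unit costs, and
\[
\tP_j=(1-\tfrac\eps2)\delta_{y_j}+\tfrac\eps2\delta_y .
\]
Let $Z_{jj}=\frac12(\delta_y+\delta_{y_j})$, and let $Z_{jl}=\delta_{y_j}$ for $l\ne j$. For each $(j,l)\in\{1,2\}^2$, add two hypotheses of type $(j,l)$ with likelihood $(1-\eps)Z_{jl}+\eps U_l$. Put $w_j=\hH(3-j\mid y)$, and write $k=3-i$.

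For (I), give type $(j,i)$ the true likelihood $Z_{ji}$ and the contaminant $U_i$. Let the two hypotheses of type $(j,k)$ contaminate each other, and let $Z_{ji}$ contaminate hypothesis $j$. With all rates equal to $\eps$, this gives $P_i=\delta_{y_i}$ and $P_k=(1-\frac\beta2)\delta_{y_k}+\frac\beta2\delta_y$. Hence $w_i\le1/2$ implies $R_\Bayes\ge\beta/8$.

For (II), decide $i$ at $y_i$ and $k$ elsewhere. By Lemma~\ref{lem:closed}, row $i$ puts weight $O(\eta)$ on the types $(j,k)$. By Lemma~\ref{lem:approx}(i), every remaining hypothesis other than $i$ has true mass at most $1/2+2\eta$ at $y_i$. Since $\pi_{ii}=1-\eps$,
\[
1-\tfrac\eps2\le(1-\eps)P_i(y_i)+\tfrac\eps2+O(\eta),
\]
so $P_i(y_i)\ge1-O(\eta)$. Also $P_k(y_i)\le2\eta$. The risk is therefore $O(\eta)$, and the ratio is unbounded as $\eta\to0$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and \ref{thm:lower} match in parts (a)--(d), and part (e) shows that the condition $I\in\Pi$ in Theorem~\ref{thm:upper}(a) cannot be dropped. Known rates are a special case of the lower and upper bounds allowed in \cite{wei2015}. Hence $1-\beta$ and $1+\theta$ are also the optimal factors when arbitrary side information of that kind is added to \eqref{eqn:rate}.

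\begin{remark}
The difficulty is not a shortage of information. In part (d), \eqref{eqn:identified} shows that almost all true likelihoods are determined to any desired constant precision. Moreover, $\eta$ does not depend on the size of the instance, so polynomially many training samples estimate every $\tP_k'$ to within $\eta$ with high probability. The $\eta$-solutions for these estimates include the truth and are $3\eta$-solutions for $\tP$. A minimax rule over them thus achieves the performance in (II) up to $O(\eta)$.
\end{remark}

\begin{remark}
The numbers of hypotheses and symbols are linear in the total size of the encoded formulas. With the nearly linear form of the PCP theorem \cite{dinur2007}, the proof therefore also excludes running time $2^{M^{1-c}}$ times a polynomial, for every $c>0$, under the exponential time hypothesis \cite{ipz2001}.
\end{remark}

\section{Repeated Observations}
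\label{sec:repeated}

Suppose now that the rates are bounded and that $Y_1,\dots,Y_n$ are drawn independently from one true likelihood $P_i$. Ignoring the noise can then be inconsistent for any $\eps>0$. For example, let $P_1,P_2,P_3$ be Bernoulli with means $1/2$, $1/2-\eps/8$ and $3/4$, and let the only contamination be that of $P_1$ by $P_3$ at rate $\eps$. Then $P_1$ is closer in relative entropy to $\tP_2$ than to $\tP_1$. This remains so if a little of $P_2$ is moved to a third symbol to make the likelihoods linearly independent.

A different rule succeeds. Let $\sigma$ be the smallest $L^1$ distance from one contaminated likelihood to the span of the others, and assume $\sigma>0$. By the Hahn--Banach theorem there are functions $f_j$ with $|f_j|\le1/\sigma$ such that $\int f_j\,d\tP_k$ is $1$ for $k=j$ and $0$ otherwise. On a finite alphabet they are found by linear programming, as in the mixture estimators of \cite{kleinberg2008}. Rank the hypotheses by the scores $\frac1n\sum_{t=1}^nf_j(Y_t)$, and define
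\[
\Lambda=\frac1{1-\beta^2},\qquad L=\lfloor\Lambda\rfloor,\qquad\Delta=\frac{L+1-\Lambda}{L}\in(0,1].
\]

\begin{theorem}\label{thm:list}
(a) For every feasible $\mbpi$ and every $i$, the $L$ highest-ranked hypotheses include $i$ with probability at least $1-M\exp(-n\sigma^2\Delta^2/8)$.

(b) Suppose that $\nu^\ast(\tP_j,\tP_l)\ge\beta$ for all $j,l$. Let $k$ be an integer with $2\le k\le\Lambda$ and $k<M$. For every $n$ and every rule that returns a list of $L'<k$ hypotheses, there is a feasible $\mbpi$ under which the list misses a uniformly drawn true hypothesis with probability at least $(1-k/M)(1-L'/k)$.
\end{theorem}
\begin{IEEEproof}
For (a), the mean of score $j$ under $P_i$ is entry $b_j$ of row $i$ of $\mbpi^{-1}$. Suppose that $L$ indices $j\ne i$ had $b_j>b_i-\Delta$. Since $b_i\ge1$, this would give $m_+>b_i+L(1-\Delta)b_i=\Lambda b_i$, contrary to Lemma~\ref{lem:row}. So if $i$ is missed, some $j$ with $b_j\le b_i-\Delta$ has scored at least as high as $i$. As $|f_j-f_i|\le2/\sigma$, Hoeffding's inequality and a union bound give the claim.

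For (b), let $J\subset\{1,\dots,M-1\}$ have $k-1$ elements. Contaminate every hypothesis $i<M$ by $P_M$ at rate $\eps$. Contaminate hypothesis $M$ by the uniform mixture of the $P_j$, $j\in J$, at rate $(1-\eps)u$, where $0\le u\le\beta$. This matrix is feasible by Corollary~\ref{cor:interior}. Solving \eqref{eqn:model} gives, for $i<M$,
\[
P_i=(1+\beta)\tP_i+\frac{\beta u}{(1-u)(k-1)}\sum_{j\in J}\tP_j-\frac{\beta}{1-u}\tP_M .
\]
The middle coefficient is $0$ at $u=0$ and is $(1+\beta)(\Lambda-1)/(k-1)\ge1+\beta$ at $u=\beta$. Choose $u$ to make it equal to $1+\beta$. Then for $i\notin J\cup\{M\}$, the distribution $P_i$ depends only on the set $J\cup\{i\}$.

Now draw $J$ and $i$ independently and uniformly. The event $i\notin J\cup\{M\}$ has probability $1-k/M$. Given this event and the set $J\cup\{i\}$, the index $i$ is uniform on that set and independent of the observations. The list then misses it with probability at least $1-L'/k$. The bound holds on average over $J$, and hence for some $J$.
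\end{IEEEproof}

The condition $\Lambda<2$ is equivalent to $\eps<\sqrt2-1$. The distributions $W_k$ above show that the assumption in (b) is compatible with linear independence. Hence for every $M\ge3$, a consistent test exists for all linearly independent likelihoods if and only if $\eps<\sqrt2-1$. More generally, for $M>L$, the smallest list size that guarantees consistency is exactly $L$.

\section{Numerical Examples}
\label{sec:numerical}

We illustrate the results with two examples on three symbols, both with $M=3$.

First let $\eps=1/3$, so that $\beta=\theta=1/2$. The four factors in Theorem~\ref{thm:upper} are $3/2$, $3/4$, $1/2$ and $3/2$. Let the contaminated likelihoods be $(1/9,4/9,4/9)$ and its cyclic shifts. By \eqref{eqn:cycle} with $\lambda=\beta$, the true likelihoods may be the shifts of $(0,2/3,1/3)$ or the shifts of $(0,1/3,2/3)$. In both cases all rates are $1/3$ and the Bayes error is $1/3$. The noise-ignorant rule faces a tie at every symbol and can have error $2/3$. The runner-up rule has error $1/2$ in both cases. No rule does better in both, since the average of the two solutions has Bayes error $1/2$. The same construction works for every $\eps$, so the factor $1+\theta$ relative to the true Bayes error is optimal even with unlimited computation.

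Next let the contaminated likelihoods be $(0.4,0.3,0.3)$ and its cyclic shifts. The scores of Section~\ref{sec:repeated} then rank the symbols by frequency. At $\eps=0.4$ we have $\Lambda=1.8$, and choosing the most frequent symbol is consistent under every feasible matrix. At $\eps=3/7\approx0.429$, the construction in Theorem~\ref{thm:list}(b) with $J=\{2\}$ and $u=0.7$ gives
\[
P_1=(0.475,0.475,0.05),\qquad P_2=(0.3,0.65,0.05),\qquad P_3=\tfrac1{30}(9,2,19),
\]
with $\pi_{13}=\pi_{23}=3/7$ and $\pi_{32}=2/5$. With $J=\{1\}$, the distribution $(0.475,0.475,0.05)$ is instead $P_2$. No number of observations distinguishes these two situations, although most of the labels in every class are correct.

\section{Conclusion}
\label{sec:conclusion}

We have studied minimax testing under contaminated likelihoods for an arbitrary number of hypotheses. Unless $\mathrm{P}=\mathrm{NP}$, ignoring the noise gives the best polynomial-time approximation factor for Bayes risk with bounded rates, and for accuracy with bounded or known rates. With known rates, randomizing between the two leading hypotheses is optimal for the probability of error, and no constant factor is possible for general Bayes risk. With repeated observations, the breakdown point is $\sqrt2-1$ for every $M\ge3$. The hardness results concern worst-case instances with growing $M$ and leave room for better algorithms on structured families. We have not determined the optimal factor for the probability of error with bounded rates, although the constant additive gap in the proof of Theorem~\ref{thm:lower}(b) shows that it exceeds one.

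\end{document}
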